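# Terminating Refutably PAC Learning

Claude

*Autonomous unpublished manuscript*

Matsumoto and Shinohara sought a criterion by which a learning algorithm can stop and refute its hypothesis space, and they gave one for finite spaces. We solve the problem for every countable concept class $\mathcal F$, allowing noisy labels and letting the algorithm decide from the examples when to stop. There are exactly four types of classes, each described combinatorially. Either accepting and refuting both take $O(1/\varepsilon^2)$ examples, or only accepting does, or both are arbitrarily slow, or no terminating algorithm exists. The main step is a learning algorithm that outputs a member of $\mathcal F$ and has excess error $o(m^{-1/2})$ from $m$ examples under every distribution, whenever $\mathcal F$ has no infinite VCL tree. We also obtain a dichotomy for estimating the least error attainable in $\mathcal F$: it can be estimated at rate $m^{-1/2}$ for these classes, and at no rate for any other class.

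## 1 Introduction

A learning algorithm that has not yet found a good hypothesis may need more examples, or it may be searching the wrong space. Mukouchi and Arikawa [MA93] introduced inductive inference machines that refute a wrong space in finite time. Matsumoto and Shinohara [MS94] carried this idea to the PAC model. Their motivation was a system for protein sequences [AMS+93] which succeeded quickly on one task but could not tell when to give up on another. Their algorithm either outputs $h\in\mathcal F$ with error below $\eta+\varepsilon$, or refutes the claim that error $\eta$ is attainable in $\mathcal F$. It restricts $\mathcal F$ to a finite class $\mathcal F_n$ and draws $O(\varepsilon^{-2}\log(|\mathcal F_n|/\delta))$ examples.

Later work on testing a hypothesis space also fixes the sample size in advance [GR16, BFH21, MLB25, CFH+26]. No fixed size suffices to learn a space of infinite VC dimension, such as the pattern languages. For such a space the question is whether a correct stopping rule exists, and how long it runs on the distribution at hand. Sequential testability of general families of distributions is studied in [Ram26]. Here we want conditions on $\mathcal F$ itself, together with rates.

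Rates for a fixed distribution are the subject of universal learning. Bousquet et al. [BHM+21] introduced VCL trees and classified the rates of noise-free learning. Hanneke and Moran [HM26] showed that, with arbitrary noise, excess error $o(m^{-1/2})$ is attainable exactly when there is no infinite VCL tree. These results allow hypotheses outside $\mathcal F$. They therefore do not tell us whether $\mathcal F$ is suitable, since such a hypothesis can be much better than every member of $\mathcal F$. Minimizing the training error stays inside $\mathcal F$, but it can be arbitrarily slow once the VC dimension is infinite [HX25].

In this paper we prove the following classification.

| Type | Structure of $\mathcal F$ | Accepting | Refuting |
|---|---|---|---|
| I | finite VC dimension | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| II | infinite VC dimension, no infinite VCL tree | $O(\varepsilon^{-2})$ | arbitrarily slow |
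| III | an infinite VCL tree, no independent sequence | arbitrarily slow | arbitrarily slow |
| IV | an independent sequence | no terminating algorithm | no terminating algorithm |

In types I and II, accepting takes at most $2\lceil 8\varepsilon^{-2}\ln(7/\delta)\rceil$ examples once $\varepsilon$ is small enough for the given class and distribution. Thus the term $\log|\mathcal F_n|$ disappears. In types I to III, a single criterion refutes, on every distribution, within about the square of the number of examples used by any other correct algorithm.

The main new tool is Lemma 5. For a class without an infinite VCL tree, it finds classes of finite VC dimension in the closure of $\mathcal F$, together with a measurable way back from them into $\mathcal F$.

## 2 Terminating Refutably PAC Learnability

The learning domain $X$ is a Polish space, for example $\Sigma^*$ or $\mathbf R^d$. A *concept* is a Borel function $X\to\{0,1\}$. The concept class $\mathcal F=\{h_1,h_2,\dots\}$ is countable, as is every class whose members have finite descriptions.

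A *source* is a Borel probability distribution $P$ on $X\times\{0,1\}$, and $\mu$ denotes its marginal on $X$. Labels may be noisy, as in [KSS94]. We return to deterministic targets in Section 4. We write $\mathbf{er}_P(h)=P(h(x)\ne y)$ and $opt(P)=\inf_j\mathbf{er}_P(h_j)$. For a sample $S$, the quantities $\mathbf{er}_S(h)$ and $opt(S)$ refer to its empirical distribution.

"Measurable" means universally measurable, and algorithms are required to be measurable. Such maps are closed under composition. We use four facts from [Kec95].

- The topology of $X$ can be refined to a Polish topology with the same Borel sets in which every $h_j$ is continuous (§13). We fix such a topology, a complete metric, and a base $V_1,V_2,\dots$.
- Analytic sets are measurable (21.10).
- A Borel surjection between Polish spaces has a measurable right inverse (18.1).
- An analytic well-founded relation on a Polish space has countable rank (31.1).

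Subsets of $\mathbf N$ are regarded as points of $\{0,1\}^{\mathbf N}$.

**Definition 1.** A possibly randomized algorithm $\mathcal A$ is a *terminating refutably PAC learning algorithm* for $\mathcal F$, or briefly a *terminating algorithm*, if the following hold.

(a) Its inputs are $\varepsilon,\delta\in(0,1)$ and $\eta\in[0,1)$.

(b) It draws independent examples from an unknown source $P$, one at a time.

(c) For every source $P$:

- (i) if $opt(P)\ge\eta+\varepsilon$, it refutes $\mathcal F$ with probability at least $1-\delta$;
- (ii) if $opt(P)\le\eta$, it outputs $h\in\mathcal F$ with $\mathbf{er}_P(h)<\eta+\varepsilon$ with probability at least $1-\delta$;
- (iii) it halts with probability 1.

Conditions (i) and (ii) are those of strongly refutable learning in [MS94], with the two accuracy parameters replaced by their minimum.

**Definition 2.** Let $s_{\mathcal A}(P,\eta,\varepsilon,\delta)$ be the least $s$ such that $\mathcal A$ halts within $s$ examples with probability at least $1-\delta$. The *acceptance cost* and the *refutation cost* are
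$$acc_{\mathcal A}(P,\varepsilon,\delta)=\sup_{\eta\ge opt(P)}s_{\mathcal A}(P,\eta,\varepsilon,\delta),\qquad ref_{\mathcal A}(P,\varepsilon,\delta)=\sup_{\eta\le opt(P)-\varepsilon}s_{\mathcal A}(P,\eta,\varepsilon,\delta).$$
An empty supremum is 0. A cost is *arbitrarily slow* if, for every terminating algorithm, every $\delta\le1/8$ and every $\varphi:(0,1)\to\mathbf N$, there are a source $P$ and a sequence $\varepsilon_k\to0$ along which the cost exceeds $\varphi(\varepsilon_k)$.

**Definition 3.** A sequence $h_{j_1},h_{j_2},\dots$ is *independent* if for every $z\in\{0,1\}^{\mathbf N}$ some $x\in X$ has $h_{j_r}(x)=z_r$ for all $r$.

These are the Boolean $\sigma$-independent sequences of [vH13]. The next two lemmas are a two-valued form of an argument of Bourgain, Fremlin and Talagrand [BFT78], with measurable dependence on a parameter. Debs [Deb87] gave a related effective version.

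**Lemma 1.** Suppose $\mathcal F$ has no independent sequence. Let $\mathcal U$ be an ultrafilter on $\mathbf N$, and let $C\subseteq X$ be nonempty and closed. Then there are $i$ and $b\in\{0,1\}$ such that $V_i\cap C\neq\emptyset$ and $\{j: h_j\equiv b\text{ on }V_i\cap C\}\in\mathcal U$.

**Proof.** Otherwise, for every open $O$ meeting $C$, the set of $j$ for which $h_j$ takes both values on $O\cap C$ belongs to $\mathcal U$.

We build open sets $O_s$ meeting $C$, indexed by binary strings, starting from $X$. Suppose they are given for $|s|=r$. Finitely many members of $\mathcal U$ intersect, so some $h_{j_{r+1}}$ takes both values on every $O_s\cap C$. By continuity we can choose $O_{sb}$ meeting $C$, of diameter at most $2^{-r}$ and with closure inside $O_s$, on which $h_{j_{r+1}}\equiv b$.

By completeness, the sets along any infinite binary sequence have a common point. Hence $(h_{j_r})$ is independent, a contradiction. □

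A family $H$ of subsets of $\mathbf N$ is a *coideal* if $\emptyset\notin H$, and $E\cup E'\in H$ holds exactly when $E\in H$ or $E'\in H$. Every ultrafilter is a coideal.

**Lemma 2.** Suppose $\mathcal F$ has no independent sequence. Let $H$ be a coideal and $E\in H$. Then there are a partition of $X$ into Borel sets $W_1,W_2,\dots$ (some possibly empty), bits $b_i$, and sets $E_i\subseteq\mathbf N$ such that

- $h_j\equiv b_i$ on $W_i$ for all $j\in E_i$, and
- $E\cap E_1\cap\dots\cap E_r\in H$ for all $r$.

If $H$ is measurable, then $(E_i)$ can be chosen as a measurable function of $E$.

**Proof.** We use transfinite recursion. A state consists of a set $I\subseteq\mathbf N$ and a sequence $(E_i)$ satisfying the second condition, with $E_i=\mathbf N$ for $i\notin I$. Initially $I=\emptyset$.

Given a state, let $C=X\setminus\bigcup_{i\in I}V_i$. If $C=\emptyset$, the state no longer changes. Otherwise take the first pair $(i,b)$ such that $V_i\cap C\ne\emptyset$ and the second condition survives the assignment
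$$E_i:=\{j:h_j\equiv b\text{ on }V_i\cap C\}.$$
Make this assignment, add $i$ to $I$, and put $W_i=V_i\cap C$ and $b_i=b$.

Such a pair exists. The sets outside $H$ are closed under finite unions and under subsets. So their complements, together with $E$ and the current $E_i$, have the finite intersection property. An ultrafilter containing all these sets is contained in $H$, and Lemma 1 applied to it supplies a pair.

At limit stages we keep all assignments made so far. This preserves the second condition, since each instance of it involves finitely many sets. Every step uses a new index, so $C$ becomes empty at a countable stage. With $W_i=\emptyset$ for unused $i$, we obtain the partition.

Now let $H$ be measurable. The conditions "$V_i\cap C\neq\emptyset$" and "$h_j\not\equiv b$ on $V_i\cap C$" are analytic in $I$. Hence one step is a measurable function of $E$ and the state. By induction, the state at each countable stage is measurable in $E$.

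Let $\nu$ be any Borel probability distribution of $E$. For fixed $i$, the events "$i$ is added at step $\beta$", for $\beta<\omega_1$, are disjoint. Only countably many of them have positive probability. Hence there is a countable $\beta$ at which, $\nu$-almost surely, no index is added. The final state then equals the state at stage $\beta$ almost surely, so it is $\nu$-measurable. □

The following is a case of van Handel's theorem [vH13]. We include the short derivation from Lemma 2.

**Lemma 3.** Suppose $\mathcal F$ has no independent sequence, and let $P$ be a source. Then $\mathcal F$ is totally bounded in $L^1(\mu)$. Moreover $\sup_g|\mathbf{er}_S(g)-\mathbf{er}_P(g)|\to0$ almost surely as $|S|\to\infty$, where $g$ ranges over all pointwise limits of sequences in $\mathcal F$.

**Proof.** Fix $\gamma>0$. Call $E\subseteq\mathbf N$ *narrow* if the $h_j$ with $j\in E$ all agree outside one Borel set of $\mu$-measure less than $\gamma$. Apply Lemma 2 with $H$ an ultrafilter. Finitely many $W_i$ have total measure above $1-\gamma$, so every ultrafilter contains a narrow set. Hence finitely many narrow sets cover $\mathbf N$, since otherwise the complements of the narrow sets would extend to an ultrafilter.

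This gives total boundedness. Apply the law of large numbers to one concept and to the exceptional set of each of these narrow sets. The limit superior of the supremum over $\mathcal F$ is then at most $2\gamma$. By dominated convergence, adding pointwise limits does not change the supremum. □

The next lemma shows that no algorithm can refute long before the training error rises. It uses a standard resampling argument; compare [GR16, MLB25].

**Lemma 4.** Let $\mathcal B$ be a terminating algorithm. Let $\delta\le1/8$, $\eta\le opt(P)-\varepsilon$ and $s=s_{\mathcal B}(P,\eta,\varepsilon,\delta)$. Then a sample $S$ of any size $m\ge\max\{1,4s^2\}$ has $opt(S)>\eta$ with probability at least $1/2$.

**Proof.** On $P$, the algorithm refutes within $s$ examples with probability at least $3/4$. Now draw $S$ and run $\mathcal B$ on its empirical distribution. The first $s$ draws use distinct positions of $S$, except with probability at most $s^2/(2m)\le1/8$. Given distinct positions, they have law $P^s$. So $\mathcal B$ refutes with probability at least $5/8$.

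Let $q=\Pr[opt(S)\le\eta]$. By (ii), $5/8\le q/8+(1-q)$, and hence $q\le3/7$. □

**Theorem 1.** $\mathcal F$ has a terminating algorithm if and only if it has no independent sequence.

**Proof.** Let $(h_{j_r})$ be independent. Push the fair coin measure forward by a measurable right inverse of $x\mapsto(h_{j_r}(x))_r$. This gives a distribution $\mu$ under which the $h_{j_r}(x)$ are independent fair bits. For independent points $x_1,\dots,x_m$, the vectors $(h_{j_r}(x_1),\dots,h_{j_r}(x_m))$, $r=1,2,\dots$, are independent and uniform. So the points are almost surely shattered.

Attach independent fair labels. Then $opt(P)=1/2$, while $opt(S)=0$ almost surely for every sample size. By Lemma 4 with $\eta=0$ and $\varepsilon=1/2$, there is no terminating algorithm.

Conversely, suppose there is no independent sequence. Let $\mathcal L$ be any rule with values in $\mathcal F$ such that $\mathbf{er}_P(\mathcal L(S))\to opt(P)$ in probability for every $P$. By Lemma 3, taking the first minimizer of $\mathbf{er}_S$ is such a rule. Put $m_1=\lceil8\varepsilon^{-2}\ln(7/\delta)\rceil$.

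```
Learning Algorithm A1
input: ε, δ, η;
begin
  let m = m1;
  repeat
    draw fresh samples S and T of m examples each;
    let h = L(S);
    if er_T(h) ≤ η + ε/2 then output h and halt;
    if opt(S) ≥ η + ε/4 then refute F and halt;
    let m = 2m;
end
```

If $opt(P)<\eta+\varepsilon/2$, the first test succeeds with probability tending to 1 as $m$ grows. Otherwise the second test does, by Lemma 3. This proves (iii).

Imagine that all rounds are executed. Call a round *bad* if $|\mathbf{er}_T(h)-\mathbf{er}_P(h)|\ge\varepsilon/4$ or $opt(S)\ge opt(P)+\varepsilon/4$. Apply Hoeffding's inequality to $h$, and to fixed concepts whose errors approach $opt(P)$. Round $i$ is then bad with probability at most $3e^{-m\varepsilon^2/8}\le3(\delta/7)^i$. So no round is bad, except with probability at most $\delta/2$.

Suppose no round is bad. Any output has error below $\eta+3\varepsilon/4$, and a refutation implies $opt(P)>\eta$. Together with (iii), this gives (i) and (ii). □

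**Theorem 2.** Suppose $\mathcal F$ has no independent sequence.

(a) For every terminating algorithm $\mathcal B$ and every source $P$,
$$ref_{\mathcal A_1}(P,\varepsilon,\delta)\le32\,ref_{\mathcal B}(P,\varepsilon/2,1/8)^2+8m_1 .$$

(b) If $\mathcal F$ has infinite VC dimension, the refutation cost is arbitrarily slow.

**Proof.** (a) Let $s=ref_{\mathcal B}(P,\varepsilon/2,1/8)$, which we may assume finite, and let $\eta\le opt(P)-\varepsilon$. Consider the first round with $m\ge\max\{4s^2,2m_1\}$. By its end at most $4m\le32s^2+8m_1$ examples have been drawn.

Lemma 4 gives $\Pr[opt(S)>\eta+\varepsilon/2]\ge1/2$. Changing one example changes $opt(S)$ by at most $1/m$. McDiarmid's inequality, applied to both tails, therefore gives
$$\Pr[opt(S)\ge a]\cdot\Pr[opt(S)\le a-t]\le e^{-mt^2}\qquad(t>0).$$
Take $a=\eta+\varepsilon/2$ and $t=\varepsilon/4$. The second test fails in this round with probability at most $2e^{-m\varepsilon^2/16}<\delta$.

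(b) Given $\varphi$, let $\varepsilon_k=2^{-k-2}$ and $n_k=\max\{4\varphi(\varepsilon_k)^2,\varepsilon_k^{-2}\}$ for $k\ge1$. Choose disjoint shattered sets $A_k$ of $4n_k^2$ points. The source $P$ picks $k$ with probability $2^{-k}$, a uniform point of $A_k$, and a fair label. Then $opt(P)=1/2$.

Let $|S|=n_k$. Using only the examples in $A_k$, choose $h\in\mathcal F$ that agrees with the first label seen at each point of $A_k$. With probability at least $7/8$ no point of $A_k$ is repeated, and then $h$ makes no error there. The number of errors of $h$ outside $A_k$ is binomial with parameters $n_k$ and $1/2-2\varepsilon_k$. Hence
$$\Pr[opt(S)>1/2-\varepsilon_k]\le1/8+e^{-2}<1/2 .$$
By Lemma 4 with $\eta=1/2-\varepsilon_k$, the refutation cost at $\varepsilon_k$ exceeds $\varphi(\varepsilon_k)$. □

## 3 Fast Refutably PAC Learnability

We now determine when acceptance can be fast. A finite sequence $\sigma$ of labeled points is a *trace* of a class if some member of the class is consistent with it. Concatenation is written $\sigma\tau$.

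**Definition 4.** [BHM+21] An *infinite VCL tree* assigns a tuple in $X^d$ to every sequence $(y_1,\dots,y_{d-1})$ with $y_i\in\{0,1\}^i$, for every $d\ge1$. Thus a path $y=(y_1,y_2,\dots)$ meets a $d$-tuple at level $d$, and it labels this tuple by $y_d$. We require every finite initial part of every labeled path to be a trace of $\mathcal F$. Finite VCL trees are defined in the same way, with finitely many levels.

An infinite VCL tree forces infinite VC dimension. An independent sequence forces an infinite VCL tree. Indeed, the proof of Theorem 1 gives an infinite set whose finite subsets are all shattered, and we can cut it into tuples of sizes $1,2,\dots$. So Lemmas 2 and 3 apply to every class without an infinite VCL tree.

The next lemma is the key to Theorem 3. The use of ordinal ranks, and the proof that they are countable, follow [BHM+21]. That paper obtains rules which forbid certain label patterns. We use a rank of Cantor–Bendixson type instead, which yields classes of total functions in the closure of $\mathcal F$.

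**Lemma 5.** Suppose $\mathcal F$ has no infinite VCL tree. To every trace $\sigma$ of $\mathcal F$ we can assign an ordinal $\rho(\sigma)$, below a fixed countable ordinal, and a nonempty class $G_\sigma\subseteq\{0,1\}^X$ of finite VC dimension, with the following properties.

(a) If $\sigma\tau$ is a trace of $\mathcal F$, then $\rho(\sigma\tau)\le\rho(\sigma)$. A sequence $\tau$ is a trace of $G_\sigma$ exactly when $\sigma\tau$ is a trace of $\mathcal F$ and $\rho(\sigma\tau)=\rho(\sigma)$.

(b) For every trace $\tau$ of $G_\sigma$, some sequence $h_{j_1},h_{j_2},\dots$ converges at every point to a concept $g_{\sigma,\tau}\in G_\sigma$ that is consistent with $\tau$.

(c) The ordinal $\rho(\sigma)$ and the VC dimension of $G_\sigma$ are measurable in $\sigma$. The sequence $(j_r)$ is measurable in $(\sigma,\tau)$.

**Proof.** Give $\{0,1\}^X$ the product topology, which is compact. Let $[\sigma]$ be the clopen set of functions consistent with $\sigma$, and let $J(\sigma)=\{j:h_j\in[\sigma]\}$.

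*A derivative.* For closed $L\subseteq\{0,1\}^X$, let $L'$ be the set of $g\in L$ such that $L\cap N$ has infinite VC dimension for every neighborhood $N$ of $g$. This set is closed. By Sauer's lemma, a finite union of classes of finite VC dimension has finite VC dimension. It follows that $(L_1\cup L_2)'=L_1'\cup L_2'$. It also follows, by compactness, that $L'=\emptyset$ exactly when $L$ has finite VC dimension.

Iterate the operation, taking intersections at limit ordinals, to obtain decreasing sets $L^{(\alpha)}$. By induction,
$$(L_1\cup L_2)^{(\alpha)}=L_1^{(\alpha)}\cup L_2^{(\alpha)}.$$
Splitting $L$ along $[\sigma]$ gives $(L\cap[\sigma])^{(\alpha)}=L^{(\alpha)}\cap[\sigma]$.

For $E\subseteq\mathbf N$, let $K_E$ be the closure of $\{h_j:j\in E\}$, and put $K=K_{\mathbf N}$. Define
$$H_\alpha=\{E:K_E^{(\alpha)}\neq\emptyset\}.$$
By the union formula, $H_\alpha$ is a coideal. Since $K_{E\cap J(\sigma)}=K_E\cap[\sigma]$, we have
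$$E\cap J(\sigma)\in H_\alpha\iff K_E^{(\alpha)}\cap[\sigma]\ne\emptyset.\tag{1}$$
The family $H_0$ consists of the nonempty sets. For a limit ordinal $\lambda$, compactness gives $H_\lambda=\bigcap_{\alpha<\lambda}H_\alpha$. By (1),
$$E\in H_{\alpha+1}\iff\forall d\ \exists x\in X^d\ \forall y\in\{0,1\}^d:\ E\cap J(x,y)\in H_\alpha,\tag{2}$$
where $(x,y)$ is the tuple $x$ labeled by $y$. Hence $H_\alpha$ is analytic for every countable $\alpha$.

*The iteration ends at a countable stage.* The finite VCL trees form a Borel subset of a countable disjoint union of finite powers of $X$. Extension by one level is a Borel relation on them. It is well-founded because there is no infinite VCL tree. So it has countable rank.

Suppose that every root-to-leaf path $\sigma$ of a finite VCL tree has $J(\sigma)\in H_\alpha$. We claim that the tree has rank at least $\alpha$. The zero and limit cases are immediate. If all paths have $J(\sigma)\in H_{\alpha+1}$, then (2) extends the tree by one level so that all new paths have $J(\sigma)\in H_\alpha$. This proves the successor case.

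Applying the claim to the empty tree shows that $K^{(\alpha)}=\emptyset$ for some countable $\alpha$.

*The classes.* For a trace $\sigma$ of $\mathcal F$, let $\rho(\sigma)$ be the largest $\alpha$ with $J(\sigma)\in H_\alpha$. It exists by the formula for limit ordinals. Put
$$G_\sigma=K^{(\rho(\sigma))}\cap[\sigma].$$
This class is nonempty and $G_\sigma'=\emptyset$, so its VC dimension is finite. Property (a) follows from (1).

For (b), let $\alpha=\rho(\sigma)$, and apply Lemma 2 to $H_\alpha$ and $E=J(\sigma\tau)$. Let
$$j_r=\min(E\cap E_1\cap\dots\cap E_r).$$
On $W_i$ we have $h_{j_r}\equiv b_i$ for all $r\ge i$. So the sequence converges everywhere to a concept $g$, which is consistent with $\sigma\tau$.

Let $\pi$ be any finite sequence labeled by $g$. Then $J(\pi)\supseteq E_1\cap\dots\cap E_r$ for large $r$, so $J(\pi)\in H_\alpha$. By (1), every neighborhood of $g$ meets the closed set $K^{(\alpha)}$. Thus $g\in G_\sigma$.

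For (c), only countably many of the analytic sets $H_\alpha$ are involved, so $\rho$ is measurable. On the set where $\rho(\sigma)=\alpha$, the statement that $G_\sigma$ shatters some $d$ points is an analytic condition, by (1). The measurability of $(j_r)$ comes from Lemma 2. □

From here through Corollary 1, we assume that $\mathcal F$ has no infinite VCL tree, and we fix a source $P$. We say that $G_\sigma$ *covers* a concept $f$ if, for every $r$, the labeling by $f$ of $\mu^r$-almost every $r$-tuple is a trace of $G_\sigma$. Every $\mu$-almost everywhere limit of a sequence of concepts in $G_\sigma$ is covered.

**Lemma 6.** There are a concept $f$ with $\mathbf{er}_P(f)=opt(P)$, integers $t,k\ge1$, and $p>0$ with the following property. If $\sigma$ consists of $t$ independent points from $\mu$ labeled by $f$, then with probability at least $p$ the class $G_\sigma$ covers $f$ and has VC dimension at most $k$.

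**Proof.** Take a sequence in $\mathcal F$ whose errors tend to $opt(P)$. By Lemma 3, a subsequence converges in $L^1(\mu)$ and almost everywhere to a concept $f$. Its error is $opt(P)$.

Let $\sigma_r$ consist of the first $r$ points of an infinite sample from $\mu$, labeled by $f$. It is almost surely a trace of $\mathcal F$. The rank takes countably many values. So there is a least $\alpha$ such that $\Pr[\rho(\sigma_t)=\alpha]>0$ for some $t\ge1$, and almost surely $\rho(\sigma_r)\ge\alpha$ for all $r$.

Fix such a $t$. On the event $\rho(\sigma_t)=\alpha$, Lemma 5(a) now gives $\rho(\sigma_r)=\alpha$ for all $r\ge t$, almost surely. By Lemma 5(a) and Fubini's theorem, $G_{\sigma_t}$ covers $f$ for almost every $\sigma_t$ in this event. Its VC dimension is always finite, so some bound $k$ holds on a part of the event of positive probability. □

For a sample $S$ of size $m$, let $\tau$ be the lexicographically first trace of $G_\sigma$ on the points of $S$ that has the fewest errors on $S$. Put
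$$\hat g_\sigma=g_{\sigma,\tau},\qquad\Delta_\sigma=\mathbf{er}_P(\hat g_\sigma)-opt(P).$$
We have $\Delta_\sigma\ge0$, because $\hat g_\sigma$ is a pointwise limit of a sequence in $\mathcal F$.

The next lemma adapts the usual analysis of training error minimization. It works only with traces, since we have assumed no measurability of $G_\sigma$ itself. The letter $C$ denotes absolute constants.

**Lemma 7.** Fix a trace $\sigma$ of $\mathcal F$, and let $k\ge1$ bound the VC dimension of $G_\sigma$.

(a) If $G_\sigma$ covers a concept of error $opt(P)$, then $\mathbf E\Delta_\sigma^2\le Ck/m$.

(b) In every case, $\Pr[a<\sqrt m\,\Delta_\sigma\le R]\to0$ as $m\to\infty$, for all $0<a<R$.

**Proof.** Let $\tilde S$ be an independent sample of size $m$. For $0<\gamma\le1$, let $Q_\gamma\ge0$ be the maximum of
$$\bigl(\mathbf{er}_{\tilde S}(g)-\mathbf{er}_{\tilde S}(g')\bigr)-\bigl(\mathbf{er}_S(g)-\mathbf{er}_S(g')\bigr)$$
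over pairs $g,g'\in G_\sigma$ that differ on at most $2\gamma m$ of the $2m$ examples. It depends only on traces, so it is measurable.

Swap the $i$-th examples of $S$ and $\tilde S$ at random, independently for each $i$. This changes neither the law of the samples nor the set of admissible pairs. Given the $2m$ examples, $Q_\gamma$ becomes $\max_{v\in A}m^{-1}\sum_i\xi_iv_i$, with independent fair signs $\xi_i$. Here $A\subseteq\mathbf R^m$ is finite and contains 0. Its radius is at most $2\sqrt\gamma$ in the norm $(m^{-1}\sum_iv_i^2)^{1/2}$.

The covering bound for VC classes, applied to $g$ and $g'$, shows that $A$ has covering numbers $N(A,u)\le(C/u)^{Ck}$ for $u\le2$. Dudley's chaining inequality bounds the $L^2$ norm of the maximum by $Cm^{-1/2}\int_0^{2\sqrt\gamma}\sqrt{\ln N(A,u)}\,du$. See [VW96, §2.2 and §2.6] for both facts. Therefore
$$\mathbf EQ_\gamma^2\le\frac{Ck\gamma\ln(2/\gamma)}m.\tag{3}$$

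(a) Let $f$ be the covered concept. Almost surely $f$ agrees on both samples with a member of $G_\sigma$. In particular $\mathbf{er}_S(\hat g_\sigma)\le\mathbf{er}_S(f)$. Hence
$$\Delta_\sigma=\mathbf E[\mathbf{er}_{\tilde S}(\hat g_\sigma)-\mathbf{er}_{\tilde S}(f)\mid S]\le\mathbf E[Q_1\mid S].$$
Now apply Jensen's inequality and (3).

(b) Let $\Gamma$ be the closure in $L^1(\mu)$ of the set of all $g_{\sigma,\tau}$, where $\tau$ ranges over the traces of $G_\sigma$. It is compact by Lemma 3, and $G_\sigma$ covers each of its members. Let $M$ be the set of its members of error $opt(P)$.

If $M=\emptyset$, then $\Delta_\sigma$ is bounded below by a positive constant, and (b) follows.

Otherwise $\Delta_\sigma\to0$ in probability, by (a). By compactness, the distance from $\hat g_\sigma$ to $M$ also tends to 0 in probability. Fix $\gamma<1/3$ and a finite $\gamma$-net of $M$. Let $\hat f$ be the first member of the net nearest to $\hat g_\sigma$.

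Let $B$ be the event that $\mu(\hat g_\sigma\ne\hat f)\le2\gamma$ and the two concepts differ on at most $3\gamma m$ examples of $S$. Then $\Pr[B]\to1$. For the second condition we use Lemma 3 on the finitely many sources labeled by members of the net.

Given $S$ in $B$, the two concepts differ on more than $3\gamma m$ examples of $\tilde S$ with probability at most $e^{-2\gamma^2m}$. Since the net is finite, $\hat f$ almost surely agrees on both samples with a member of $G_\sigma$. As in (a), on $B$ we obtain
$$\Delta_\sigma\le\mathbf E[Q_{3\gamma}\mid S]+e^{-2\gamma^2m}.$$
By (3) and Markov's inequality,
$$\limsup_{m\to\infty}\Pr[\sqrt m\,\Delta_\sigma>a]\le\frac Ca\sqrt{k\gamma\ln(2/\gamma)}.$$
Letting $\gamma\to0$ proves (b). □

**Theorem 3.** If $\mathcal F$ has no infinite VCL tree, there is a learning algorithm whose output $h$ always belongs to $\mathcal F$ and, from $m$ examples of any source $P$, satisfies
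$$\mathbf E\,\mathbf{er}_P(h)-opt(P)=o(m^{-1/2}).$$

**Proof.** It suffices to treat sample sizes of the form $4m$. Consider the following algorithm.

```
Learning Algorithm A2
input: four samples U, S, T, Z of m examples each;
begin
  let u_1, ..., u_m be the points of U;
  for each 1 ≤ i ≤ w ≤ m and each labeling σ of u_i, ..., u_w
      that is a trace of F do
    make σ a candidate of weight w(σ) = w, and form ĝ_σ from S;
  pick the first candidate σ* that minimizes
      er_T(ĝ_σ) + 2·sqrt(w(σ)/m);
  let h_{j_1}, h_{j_2}, ... be the sequence of Lemma 5(b) for ĝ_σ*;
  let r be least such that this sequence is constant
      from index r on at every point of Z;
  output h_{j_r};
end
```

It is measurable by Lemma 5(c).

*The return to $\mathcal F$.* Condition on $U$, $S$ and $T$. Let $\ell(x)$ be the least index from which the sequence is constant at $x$. If the output differs from $\hat g_{\sigma^*}$ at a fresh point $x$, then $\ell(x)$ exceeds the value of $\ell$ at all $m$ points of $Z$. By symmetry this has probability at most $1/(m+1)$. It remains to show that $\mathbf E[\sqrt m\,\Delta_{\sigma^*}]\to0$.

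*The choice of candidate.* This step is structural risk minimization. Let $D\ge0$ be the least number such that every candidate satisfies
$$\sqrt m\,|\mathbf{er}_T(\hat g_\sigma)-\mathbf{er}_P(\hat g_\sigma)|\le\sqrt{w(\sigma)}+D.$$
There are fewer than $2^{w+1}$ candidates of weight $w$. By Hoeffding's inequality,
$$\Pr[D>u]\le\sum_{w\ge1}2^{w+2}e^{-2w-2u^2}\le2e^{-2u^2},$$
so $\mathbf ED^2\le1$. By the choice of $\sigma^*$, every candidate $\sigma$ satisfies
$$Y_m:=\sqrt m\,\Delta_{\sigma^*}+\sqrt{w(\sigma^*)}\le\sqrt m\,\Delta_\sigma+3\sqrt{w(\sigma)}+2D.\tag{4}$$

*A second moment bound.* Take $f,t,k,p$ from Lemma 6. Regard $U$ as the beginning of an infinite sample, cut into blocks of length $t$. Let $N$ be the index of the first block whose labeling by $f$ has the property in Lemma 6. Then $\Pr[N>i]\le(1-p)^i$.

If $Nt\le m$, this labeled block is a candidate of weight $Nt$, and it is independent of $S$. We use it in (4) and apply Lemma 7(a). If $Nt>m$, we use $Y_m\le2\sqrt m$. This gives
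$$\mathbf EY_m^2\le3\,(Ck+9t/p+4)+4m(1-p)^{\lfloor m/t\rfloor},$$
which is bounded in $m$.

*Convergence.* For $0<a<R$,
$$\Pr[\sqrt m\,\Delta_{\sigma^*}>a]\le\Pr[Y_m>R]+\mathbf E\sum_{\sigma:\,w(\sigma)\le R^2}\Pr[a<\sqrt m\,\Delta_\sigma\le R\mid U].$$
For $m\ge R^2$, the candidates in the sum depend only on the first $\lfloor R^2\rfloor$ points of $U$, and their number is bounded. By Lemma 7(b) and dominated convergence, the last term tends to 0. The first term is $O(R^{-2})$, uniformly in $m$.

Hence $\sqrt m\,\Delta_{\sigma^*}\to0$ in probability. It is also bounded in $L^2$, so its expectation tends to 0. □

**Corollary 1.** Suppose $\mathcal F$ has no infinite VCL tree.

(a) Run $\mathcal A_1$ with $\mathcal L=\mathcal A_2$. For every $P$ and $\delta$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,
$$acc_{\mathcal A_1}(P,\varepsilon,\delta)\le2\left\lceil\frac8{\varepsilon^2}\ln\frac7\delta\right\rceil.$$

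(b) There is an estimator $\hat o$ from $2m$ examples such that $\mathbf E|\hat o-opt(P)|\le(1/2+o(1))\,m^{-1/2}$ for every $P$.

**Proof.** (a) Let $h$ be the hypothesis of the first round. Since $m_1\ge8\varepsilon^{-2}$, Theorem 3 and Markov's inequality give $\Pr[\mathbf{er}_P(h)>opt(P)+\varepsilon/4]\to0$ as $\varepsilon\to0$. For small $\varepsilon$ this probability is at most $\delta/2$. If this event does not occur and the round is not bad, then $\mathbf{er}_T(h)\le opt(P)+\varepsilon/2$. The algorithm then halts in the first round, for every $\eta\ge opt(P)$.

(b) Run $\mathcal A_2$ on $m$ examples, and report the error of its output on the other $m$. The conditional standard deviation is at most $1/(2\sqrt m)$, and Theorem 3 bounds the rest. □

Both statements fail for every other class. The proof combines the random path of [BHM+21] with the method used in [ADG99] for the Bayes error.

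**Theorem 4.** Suppose $\mathcal F$ has an infinite VCL tree.

(a) The acceptance cost is arbitrarily slow.

(b) For every sequence of estimators $\hat o_m$ from $m$ examples and every positive $R(m)\to0$, some source $P$ has $\Pr[\,|\hat o_m-opt(P)|>R(m)\,]\ge1/3$ for infinitely many $m$.

**Proof.** Put $d_0=1$ and $p_1=1/2$. Given $p_k$, let $\varepsilon_k=p_k/4$ and choose an integer $n_k\ge k$. For (a) we require $n_k\ge\varphi(\varepsilon_k)$, and for (b) we require $R(n_k)<\varepsilon_k$. Choose $d_k>d_{k-1}$ with $d_k\ge100n_k^2$, and put $p_{k+1}=p_k/(100n_k)$. Finally let $p_0=1-\sum_{k\ge1}p_k$.

Let $y$ be a path, and let $b=(b_k)$ be a sequence of bits with $b_0=0$. The source $P_{y,b}$ picks $k$ with probability $p_k$, and then a uniform point of the tuple at level $d_k$ of $y$. The label is given by $y$ if $b_k=0$, and by a fresh fair coin if $b_k=1$.

The points on a path are distinct, since every labeling of each tuple extends the preceding trace. Every finite part of the path is a trace of $\mathcal F$. Hence
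$$opt(P_{y,b})=\tfrac12\sum_kb_kp_k.$$
Among $n_k$ examples, some example lies deeper than level $d_k$ with probability at most $1/100$. Some point of level $d_k$ is repeated with probability at most $1/200$. We choose $y$ uniformly at random.

(a) Let $b=0$ and $\eta=0$. Condition on the algorithm's coins, on $y_1,\dots,y_{d_k-1}$, and on the levels, positions and labels of $n_k$ examples, none deeper than $d_k$. At least $0.99d_k$ points of level $d_k$ are unseen, and their labels are independent fair bits. By Hoeffding's inequality, a hypothesis output by this time errs on fewer than $d_k/4$ of them with probability at most $1/100$.

So, on average over $y$, the algorithm outputs a hypothesis of error below $\varepsilon_k$ within $n_k$ examples with probability at most $1/50$. By Fatou's lemma, for some $y$ this probability is below $3/4$ for infinitely many $k$. An acceptance cost of at most $n_k$ would make it at least $1-2\delta\ge3/4$.

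(b) Let $b$ and $b'$ differ only in coordinate $k$. If there is no deeper example and no repetition at level $d_k$, then under both the observed labels at that level are fair bits, independent of each other and of the remaining observations. So the two laws of $n_k$ examples, averaged over $y$, are within $1/50$ in total variation.

The two values of $opt$ differ by $2\varepsilon_k$. Hence, on average over $y$ and a uniform $b$, we have $|\hat o_{n_k}-opt(P_{y,b})|<\varepsilon_k$ with probability at most $0.51$. By Fatou's lemma, for some $(y,b)$ this probability is below $2/3$ for infinitely many $k$. □

## 4 Four Types of Hypothesis Spaces

**Theorem 5.** Every countable concept class $\mathcal F$ is of exactly one of the following types.

- **I.** It has finite VC dimension. Some terminating algorithm has both costs $O(\varepsilon^{-2})$ for every $P$ and $\delta$.
- **II.** It has infinite VC dimension but no infinite VCL tree. Some terminating algorithm has acceptance cost $O(\varepsilon^{-2})$ for every $P$ and $\delta$. The refutation cost is arbitrarily slow.
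- **III.** It has an infinite VCL tree but no independent sequence. A terminating algorithm exists, and both costs are arbitrarily slow.
- **IV.** It has an independent sequence. No terminating algorithm exists.

Moreover, $opt(P)$ can be estimated at rate $m^{-1/2}$ for all $P$ in types I and II, and at no rate in types III and IV.

**Proof.** The types are exclusive and exhaustive by the remarks after Definition 4.

Suppose the VC dimension is $d<\infty$. Uniform convergence for VC classes [VW96] gives $opt(S)\ge opt(P)-3\varepsilon/4$ with probability at least $1-\delta$, once $m\ge C(d+\ln(2/\delta))/\varepsilon^2$. This bounds the refutation cost of $\mathcal A_1$ in type I.

The other statements are Theorems 1, 2(b) and 4, and Corollary 1. □

The hypothesis space of [AMS+93] illustrates the two middle types. A *regular pattern* is a string of letters and distinct variables. Its language is obtained by substituting nonempty strings for the variables.

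**Corollary 2.** Let $X=\Sigma^*$ with $|\Sigma|\ge2$. Decision trees over regular patterns, with any fixed depth bound of at least 1, form a class of type II. Without a depth bound they form a class of type III.

**Proof.** Each string lies in only finitely many regular pattern languages. So the closure of these languages in $\{0,1\}^X$ adds only the empty set, and it is countable. Trees of bounded depth lie in finitely many continuous images of a finite power of this compact set. Their closure is therefore countable too. An infinite VCL tree would, by compactness, put uncountably many functions in the closure.

The strings $1^{i-1}01^{d-i}$, for $1\le i\le d$, are shattered by the patterns of length $d$ whose only constant letter is $1$. So the VC dimension is infinite, and the type is II.

Trees of unbounded depth shatter every finite set of nonempty strings, so they have an infinite VCL tree. A countable domain carries no independent sequence. □

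Finite unions of rational intervals in $\mathbf R$ are of type IV, since they can read off each ternary digit of the points of the Cantor set.

Two remarks describe the scope of Theorem 5.

First, it extends to any class with a countable subclass such that every member is a pointwise limit of a sequence from the subclass. The traces and $opt(P)$ are those of the subclass, and the lower bounds never use where the output lies.

Second, [MS94] considers labels given by a target concept. All upper bounds, Theorem 2(a) and Theorem 4(a) hold unchanged in that model. The other lower bounds use noise, and some assumption is needed for them: the class of all finite sets of strings has $opt=0$ for every target concept. They do hold for target concepts as soon as the examples have one binary attribute that the hypotheses ignore. Indeed, any source can be simulated by copying its label into that attribute.

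## 5 Conclusion

We have determined which countable hypothesis spaces admit a correct criterion for terminating the learner, and when each of the two answers can be given quickly. For spaces of type II, a hypothesis in the space is found with excess error $o(m^{-1/2})$, and the least attainable error is estimated at rate $m^{-1/2}$. Nevertheless, a refutation that is reliable under every source may take arbitrarily long.

Our results concern the number of examples, and we make no claim about running time. We leave open the classification of refutation costs for deterministic targets, and the extension of Theorem 3 to classes without a countable dense subclass.

## References

[ADG99] A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 21, pp. 643–645, 1999.

[AMS+93] S. Arikawa, S. Miyano, A. Shinohara, S. Kuhara, Y. Mukouchi, and T. Shinohara. A machine discovery from amino acid sequences by decision trees over regular patterns. *New Generation Computing*, Vol. 11, pp. 361–375, 1993.

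[BFH21] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[BFT78] J. Bourgain, D. H. Fremlin, and M. Talagrand. Pointwise compact sets of Baire-measurable functions. *American Journal of Mathematics*, Vol. 100, pp. 845–886, 1978.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[CFH+26] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[Deb87] G. Debs. Effective properties in compact sets of Borel functions. *Mathematika*, Vol. 34, pp. 64–68, 1987.

[GR16] O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, Vol. 8, No. 2, 2016.

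[HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. Preprint, 2026.

[HX25] S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. In *Proc. 38th Conference on Learning Theory*, 2025.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[KSS94] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, Vol. 17, pp. 115–141, 1994.

[MA93] Y. Mukouchi and S. Arikawa. Inductive inference machines that can refute hypothesis spaces. In *Proc. 4th International Workshop on Algorithmic Learning Theory*, pp. 123–136, 1993.

[MLB25] M. M. Müller, Y. Luo, and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. In *Proc. 38th Conference on Learning Theory*, 2025.

[MS94] S. Matsumoto and A. Shinohara. Refutably probably approximately correct learning. Technical Report RIFIS-TR-CS-87, Kyushu University, 1994.

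[Ram26] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.

[vH13] R. van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, Vol. 155, pp. 911–934, 2013.

[VW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
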